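# On the exact conversion between sample size, confidence and noise level in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare learning from $n$ random examples with the regularization of a linear inverse problem whose data carry a deterministic error of size $\delta$. Guastavino and Benvenuto transferred upper rates from the first problem to the second for a linear estimator, with a loss in the exponent. We show that the loss disappears, even in the constant, once the confidence is taken into account. Up to factors $1+o(1)$, learning with failure probability $e^{-t}$ is equivalent to regularization at the noise level $\delta=\sigma\sqrt{2t/n}$. The conversion works in both directions, for arbitrary nonlinear methods, and solution by solution on any compact set. The noise only needs to have variance at most $\sigma^2$. We require that $\delta$ tend to zero more slowly than a critical radius, and we prove that this is necessary on convex sets. The main tool is an estimator of a vector mean that attains the Gaussian deviation constant under a second moment assumption.

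## 1. Introduction

Let $A$ be a bounded linear operator between Hilbert spaces. In the deterministic theory of the equation
$$y=Af,$$
one receives $y^\delta$ with $\|y^\delta-y\|\le\delta$ and studies the reconstruction error as $\delta\to0$.

In supervised learning one receives instead $n$ independent examples $(X_i,Y_i)$, where $Y_i$ has conditional mean $Af(X_i)$ and conditional variance at most $\sigma^2$. The error is then studied as $n\to\infty$.

Guastavino and Benvenuto [10, Theorems 4 and 5] linked the two asymptotics for a linear regularization method and its sampled version. In their result a mean square error $O(n^{-\alpha})$ gives a squared deterministic error $O(\delta^{2\alpha})$ or a slower one, according to the parameter choice. Lower rates pass in the opposite direction. Under a Hölder source condition of order $r$, with eigenvalues decaying like $j^{-b}$, the optimal learning rate is converted at best into $\delta^{2r/(2r+1+1/b)}$, whereas the optimal deterministic rate is $\delta^{2r/(2r+1)}$. We ask whether there is a conversion that can be reversed and loses nothing.

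### 1.1. Our contribution

We obtain such a conversion by measuring a learning algorithm through the error that it guarantees with probability $1-e^{-t}$. The corresponding noise level is
$$\delta=\sigma\sqrt{2t/n}.\tag{1}$$
Every learning algorithm yields a regularization method with asymptotically the same error at each solution (Theorem 1). Conversely, every regularization method yields a learning algorithm with the same error at each solution (Theorem 2). In both directions the noise level (1) changes only by a factor $1+o(1)$.

For a compact convex set of solutions it follows that
$$\text{optimal learning error with probability }1-e^{-t}\ \sim\ \text{optimal deterministic error at level }\sigma\sqrt{2t/n}.$$
This holds when $r_n\ll\delta\ll1$, where $r_n$ is the critical radius that governs the prediction error. If also $t\ge\log n$, the algorithm need not know the distribution of the inputs. Theorem 3 shows that the condition $r_n\ll\delta$ cannot be weakened. For Hölder source sets we obtain the optimal learning error together with its constant.

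The difficult direction is Theorem 2, because the constant in (1) is the Gaussian one while the noise has only two moments. It rests on Proposition 1, which attains that constant for the mean of a random vector.

### 1.2. Related works

The comparison in [10] was developed further in [11]. Optimal rates for spectral methods with random noise are given in [4, 5]. Rates for general classes through local entropy go back to Le Cam and Birgé [14, 3]; see [21] for convex sets and [18, 17] for heavy-tailed regression. These results determine errors up to constant factors.

Sharper links are available for Gaussian or otherwise specified noise. Donoho [9] related the estimation of linear functionals to optimal recovery. Puhalskii and Spokoiny [23] reduced optimal large deviation exponents to deterministic variational problems, and (1) is the relation that their approach suggests for white noise. Asymptotic equivalence [24] compares Gaussian regression with white noise in total variation, which does not control exponentially small probabilities.

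With finite variance only, the Gaussian constant for a scalar mean is due to Catoni [6] and, for unknown variance, to Lee and Valiant [15]. The latter authors also treated vectors whose dimension dominates the confidence term [16]. When the confidence term dominates, combining scalar estimators in $\mathbb R^k$ loses Jung's factor $\sqrt{2k/(k+1)}$. Gupta, Hopkins and Price [12] reduced this factor and left open whether it can be removed. Proposition 1 removes it. The classical ideas used in the proofs are credited where they occur.

Section 2 describes the deterministic problem. Section 3 constructs the estimators from discrete data. Section 4 proves the conversion theorems, and Section 5 concludes.

## 2. Infinite dimensional data

### 2.1. Operator and solutions

The following assumption is in force throughout.

**Assumption 1.** The space $\mathcal H_1$ is a real separable Hilbert space and $(\mathcal X,\nu)$ is a probability space. The operator $A:\mathcal H_1\to L^2(\nu)$ is given by $Af(x)=\langle f,\phi_x\rangle$, where $x\mapsto\phi_x$ is measurable and $\|\phi_x\|\le\kappa$. The solution belongs to a nonempty compact set $\mathcal S\subset\mathcal H_1$.

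Put $\mathcal F=A\mathcal S$, $B=A^*A$ and $M=\kappa\max_{f\in\mathcal S}\|f\|$. The functions in $\mathcal F$ are bounded by $M$. Let $\Pi$ be the orthogonal projection onto $\mathrm{Ker}(A)^\perp$. Testing against a countable basis of $\mathrm{Ker}(A)$ shows that $\Pi\phi_x=\phi_x$ for $\nu$-almost every $x$.

The set $\mathcal K=\overline{\mathrm{conv}}\,\mathcal S-\overline{\mathrm{conv}}\,\mathcal S$ is compact. For $\xi>0$, the function $\|Ah\|$ is therefore bounded away from zero on $\{h\in\mathcal K:\|\Pi h\|\ge\xi\}$. Hence there is a constant $C_\xi$ such that
$$\|\Pi h\|\le\xi+C_\xi\|Ah\|\qquad(h\in\mathcal K).\tag{2}$$

### 2.2. Regularization methods

We recover $Tf$, where $T$ is a given bounded operator from $\mathcal H_1$ into a separable Hilbert space $\mathcal G$. Reconstruction corresponds to $T=I$ and prediction to $T=A$.

**Definition 1.** A *method* is any map $\mathcal R:L^2(\nu)\to\mathcal G$. It has *error* $\mathcal E:\mathcal S\to[0,\infty)$ *at level* $\delta$ if
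$$\|\mathcal R(y^\delta)-Tf\|\le\mathcal E(f)\quad\text{whenever }f\in\mathcal S\text{ and }\|y^\delta-Af\|\le\delta.$$
We denote by $D(\delta)$ the infimum of the constant errors attainable at level $\delta$.

For points $u_s$ of a Hilbert space and finitely supported weights $w_s\ge0$, we have, for every $u$,
$$\frac12\sum_{s,s'}w_sw_{s'}\|u_s-u_{s'}\|^2\le\Big(\sum_sw_s\Big)\sum_sw_s\|u_s-u\|^2,\tag{3}$$
with equality at the barycentre. When $w$ is a probability, we call the left side $\mathrm{Var}_w$. The next lemma is the familiar step in the proof of Kirszbraun's theorem [13].

**Lemma 1.** *Let $(u_s)$ be a nonempty family in a Hilbert space and let $b_s\in\mathbb R$. Suppose that $\mathrm{Var}_w\le\sum_sw_sb_s$ for every finitely supported probability $w$. Then the closed convex hull of the family contains a point $u$ with $\|u-u_s\|^2\le b_s$ for all $s$.*

*Proof.* For a finite family, let $u$ range over its convex hull. The minimax theorem gives
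$$\min_u\max_w\sum_sw_s(\|u-u_s\|^2-b_s)=\max_w\Big(\mathrm{Var}_w-\sum_sw_sb_s\Big)\le0.$$
The general case follows because closed balls are weakly compact. ∎

## 3. Discrete data

### 3.1. Learning with a prescribed confidence

**Assumption 2.** The examples $(X_i,Y_i)$, $i\le n$, are independent and identically distributed, with $X_i\sim\nu$. For some $f\in\mathcal S$ and a given $\sigma>0$, almost surely
$$\mathbb E(Y\mid X)=Af(X),\qquad\mathrm{Var}(Y\mid X)\le\sigma^2.$$

The law of the noise is unknown and may depend on the input.

**Definition 2.** An *algorithm* is a measurable function $\hat u$ of the examples with values in $\mathcal G$. It has *error $\mathcal E$ with exponent $t$* if
$$\mathbb P\big(\|\hat u-Tf\|>\mathcal E(f)\big)\le e^{-t}\tag{4}$$
for every distribution satisfying Assumption 2. We denote by $Q_n(t)$ the infimum of the constant errors attainable with exponent $t$.

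The next definition is a version of the metric dimension of Le Cam and Birgé.

**Definition 3.** A finite set $\mathcal N$ has *dimension at most $d$ at scale $\gamma$* if, for all $z\in\mathcal N$ and $L\ge2$, at most $L^d$ of its points lie within distance $L\gamma$ of $z$. Let $d(\gamma)$ be the least integer $d\ge1$ for which $\mathcal F\subset L^2(\nu)$ contains a finite $\gamma$-net with this property. The *critical radius* is
$$r_n=\inf\{\gamma>0:\ \sigma^2d(\gamma)\le n\gamma^2\}.$$

Since $1\le d(\gamma)<\infty$, we have $r_n\ge\sigma/\sqrt n$ and $r_n\to0$.

Let $P_g$ be the law of $n$ examples $Y_i=g(X_i)+\sigma N_i$, where the $N_i$ are independent standard Gaussian variables, independent of the inputs. We shall use a standard change of measure.

**Lemma 2.** *Let $0<\varepsilon<1$ and*
$$t\ge40(1+M^2/\sigma^2)\,\varepsilon^{-3}.\tag{5}$$
*Suppose that $|g|,|y|\le M$ and $\|g-y\|\le(1-\varepsilon)\sigma\sqrt{2t/n}$. Then every event $E$ with $P_y(E)\le e^{-t}$ satisfies $P_g(E)\le\varepsilon/4$.*

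*Proof.* Put $h=g-y$. Under $P_g$,
$$\ell=\log\frac{dP_g}{dP_y}=\sum_i\Big(\frac{h(X_i)N_i}{\sigma}+\frac{h(X_i)^2}{2\sigma^2}\Big).$$
Its mean is at most $(1-\varepsilon)t$. As $h^2\le4M^2$, its variance is at most $2t(1+M^2/\sigma^2)$. We split $E$ according to whether $\ell\le(1-\varepsilon/2)t$ and apply Chebyshev's inequality:
$$P_g(E)\le e^{-\varepsilon t/2}+\frac{8(1+M^2/\sigma^2)}{\varepsilon^2t}\le\frac{10(1+M^2/\sigma^2)}{\varepsilon^2t}\le\frac\varepsilon4.\qquad∎$$

### 3.2. Estimation of a vector mean

Let $Z_1,\dots,Z_m\in\mathbb R^k$ and $0<\varepsilon\le1$. Let $\hat\Lambda$ maximize
$$F(\Lambda)=\frac1m\sum_i\log(1+Z_i^\top\Lambda Z_i)-(1+\varepsilon)\,\mathrm{tr}\,\Lambda$$
over the positive semidefinite matrices, and put
$$w_i=\frac1{1+Z_i^\top\hat\Lambda Z_i},\qquad\hat\theta=\frac1m\sum_iw_iZ_i.\tag{6}$$
A maximizer exists since $F\to-\infty$ as $\mathrm{tr}\,\Lambda\to\infty$. By strict concavity of the logarithm, the weights are unique, and so they depend continuously on the data.

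These are empirical likelihood weights [22] for a second moment constraint, left unnormalized. They are suggested by the Pythagorean inequality for reverse information projections [7]. The proof below combines an inequality of Delyon [8] with the method of mixtures, which is applied to moment constraints in [1].

**Proposition 1.** *Let the $Z_i$ be independent, with $\frac1m\sum_i\mathbb E Z_iZ_i^\top\preceq I$, and put $\theta=\frac1m\sum_i\mathbb EZ_i$. Then*
$$\mathbb E\exp\Big(\frac{m|\hat\theta-\theta|^2}{2(1+\varepsilon)}\Big)\le(3/\varepsilon)^{2k^2}.$$

*Proof.* Delyon's inequality states that
$$1+u+u^2/3\ge e^{u-u^2/6}\qquad(u\in\mathbb R).\tag{7}$$
Indeed, the left side is positive, and the difference of the logarithms vanishes at $0$ and has derivative $u^3/(9+9u+3u^2)$.

Fix $a\in\mathbb R^k$ and put $u_i=\langle a,Z_i\rangle$. We have $F(\hat\Lambda)\ge F(0)=0$, and the derivative of $F$ at $\hat\Lambda$ in the direction $aa^\top$ is nonpositive. Thus
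$$\prod_iw_i^{-1}\ge e^{m(1+\varepsilon)\mathrm{tr}\,\hat\Lambda},\qquad\sum_iw_iu_i^2\le m(1+\varepsilon)|a|^2.\tag{8}$$
Consider the positive function
$$G(\Lambda)=\prod_i\big(1+Z_i^\top\Lambda Z_i+u_i+u_i^2/3\big).$$
For fixed $\Lambda\succeq0$, independence and $1+x\le e^x$ give
$$\mathbb EG(\Lambda)\le\exp\big(m[\mathrm{tr}\,\Lambda+\langle a,\theta\rangle+|a|^2/3]\big).\tag{9}$$
By the weighted arithmetic–geometric mean inequality and (7), the $i$-th factor of $G(\hat\Lambda)$ is
$$w_i^{-1}\big[(1-w_i)+w_i(1+u_i+u_i^2/3)\big]\ge w_i^{-1}e^{w_i(u_i-u_i^2/6)}.$$
Together with (8), this yields
$$G(\hat\Lambda)e^{-m(1+\varepsilon)\mathrm{tr}\,\hat\Lambda}\ge\exp\big(m[\langle a,\hat\theta\rangle-(1+\varepsilon)|a|^2/6]\big).\tag{10}$$

We now integrate with respect to Lebesgue measure on the symmetric matrices. Put
$$J(s)=\int_{\Lambda\succeq0}e^{-ms\,\mathrm{tr}\,\Lambda}\,d\Lambda=s^{-k(k+1)/2}J(1),\qquad W=\int_{\Lambda\succeq0}G(\Lambda)e^{-m(1+\varepsilon)\mathrm{tr}\,\Lambda}\,d\Lambda.$$
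The function $G$ is increasing in the semidefinite order. Restricting the integral to $\Lambda\succeq\hat\Lambda$ shows that $W$ is at least $J(1+\varepsilon)$ times the right side of (10). On the other hand, (9) gives
$$\mathbb EW\le J(\varepsilon)\exp\big(m[\langle a,\theta\rangle+|a|^2/3]\big).$$
Consequently,
$$\mathbb Ee^{m\langle a,\hat\theta-\theta\rangle}\le(1+1/\varepsilon)^{k(k+1)/2}\,e^{m(1+\varepsilon/3)|a|^2/2}.$$

Average this inequality over a centred Gaussian vector $a$ with covariance $I/(m(1+\varepsilon))$. The left side becomes the expectation in the statement. The last factor on the right becomes $(3(1+\varepsilon)/(2\varepsilon))^{k/2}\le(3/\varepsilon)^{k/2}$. Since $k(k+2)/2\le2k^2$, the claim follows. ∎

**Remark 1.** Suppose that the $Z_i$ are identically distributed and only their covariance is bounded by $I$. Let $k$ be fixed, $t\to\infty$ and $t=o(m)$. A coordinatewise median of means, computed from $\lceil\sqrt{mt}\rceil$ observations, has error $o(1)$ with probability $1-e^{-2t}$. Centre the other observations at this estimate, rescale them by $1+o(1)$, and apply Proposition 1 with $\varepsilon\to0$ slowly. The error is then at most $(1+o(1))\sqrt{2t/m}$ with probability $1-e^{-t}$. This is the Gaussian constant sought in [12].

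### 3.3. Estimation of the infinite dimensional data

We apply (6) on many subspaces of bounded dimension and merge the results by Lemma 1. The reduction to a few points at a time is Maurey's sampling argument, and it is closely related to core-sets for enclosing balls [2].

**Proposition 2.** *Let $0<\varepsilon<1$ and $v,\gamma>0$. Let $\pi$ be a probability on $\mathcal X$ and let $\mathcal N\subset L^2(\pi)$ be finite and nonempty. There is an estimator $\hat y$, whose values are rational convex combinations of $\mathcal N$, with the following property. Suppose that:*

- *the pairs $(X_i,Y_i)$, $i\le m$, are independent, and $\pi$ is the average of the laws of the $X_i$;*
- *$\mathbb E(Y_i\mid X_i)=y(X_i)$ and $\mathbb E(Y_i^2\mid X_i)\le v^2$, where $y$ is within distance $\gamma$ of $\mathcal N$;*
- *$\mathcal N$ has dimension at most $q:=m\gamma^2/v^2$ at scale $\gamma$, and $q\ge1$.*

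*Then, with $C_\varepsilon$ depending only on $\varepsilon$,*
$$\mathbb E\exp\Big((1-\varepsilon)\frac{m\|\hat y-y\|_\pi^2}{2v^2}\Big)\le e^{C_\varepsilon q}.$$

*Proof.* By scaling, assume $v=1$. All norms in this proof are those of $L^2(\pi)$. Choose an integer $k\ge4$ with $(1-3/k)(1+1/k)^{-3}\ge1-\varepsilon$.

Let $V$ be the span of at most $k$ points of $\mathcal N$, and let $\psi$ be the vector of functions in an orthonormal basis of $V$. The vectors $Z_i=Y_i\psi(X_i)$ satisfy the hypothesis of Proposition 1. Their average mean is the coordinate vector of the orthogonal projection $y_V$ of $y$ onto $V$. Using the parameter $1/k$ in (6), we obtain $\hat y_V\in V$ with
$$\mathbb E\exp\Big(\frac{m\|\hat y_V-y_V\|^2}{2(1+1/k)}\Big)\le(3k)^{2k^2}.\tag{11}$$
For $z\in\mathcal N$ define
$$\Delta(z)=\max_{z_2,\dots,z_k\in\mathcal N}\Big\{\|z-\hat y_{\mathrm{span}(z,z_2,\dots,z_k)}\|^2-\frac1{k^2}\sum_{j=2}^k\|z_j-z\|^2\Big\}.$$

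Given $z_1,\dots,z_k\in\mathcal N$, we may use their common span in each $\Delta(z_i)$. By (3),
$$\frac1k\sum_i\Delta(z_i)\ge\Big(\frac1{2k^2}-\frac1{k^3}\Big)\sum_{i,j}\|z_i-z_j\|^2.$$
Keep the data fixed and draw the $z_i$ independently from a probability $w$ on $\mathcal N$. Taking expectations gives
$$\sum_zw_z\Delta(z)\ge(1-1/k)(1-2/k)\mathrm{Var}_w\ge(1-3/k)\mathrm{Var}_w.$$
By Lemma 1 and continuity, some rational convex combination $\hat y$ of $\mathcal N$ satisfies
$$(1-3/k)\|\hat y-z\|^2\le\Delta(z)+\gamma^2\qquad\text{for all }z\in\mathcal N.\tag{12}$$
We take the first one in a fixed enumeration. This construction does not use the three hypotheses.

Now fix $z\in\mathcal N$ with $\|z-y\|\le\gamma$. If $z\in V$, then $\|z-y_V\|\le\gamma$, so
$$\|z-\hat y_V\|^2\le(1+1/k)\|\hat y_V-y_V\|^2+(1+k)\gamma^2.$$
Put $\beta=m/(2(1+1/k)^2)$, which lies between $m/4$ and $m/2$. Bounding the maximum by a sum and using (11), we get
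$$\mathbb Ee^{\beta\Delta(z)}\le e^{(1+k)q}(3k)^{2k^2}\Big(\sum_{z'\in\mathcal N}e^{-m\|z'-z\|^2/(4k^2)}\Big)^{k-1}.$$
At most $(j+2)^q$ points satisfy $j\gamma\le\|z'-z\|<(j+1)\gamma$. Since $q\ge1$, the inner sum is at most
$$\Big(\sum_{j\ge0}(j+2)e^{-j^2/(4k^2)}\Big)^q.$$
Thus $\mathbb Ee^{\beta\Delta(z)}\le e^{C_kq}$. Finally, (12) gives
$$\|\hat y-y\|^2\le\frac{1+1/k}{1-3/k}\,\Delta(z)+C_k'\gamma^2,$$
and the choice of $k$ completes the proof. ∎

## 4. Connection between learning and regularization errors

### 4.1. From the number of examples to the noise level

**Theorem 1.** *Let $0<\varepsilon<1$ and let $t$ satisfy (5). If an algorithm has error $\mathcal E$ with exponent $t$, then there is a method with error $(1+\varepsilon)\mathcal E$ at level*
$$\delta=(1-\varepsilon)\sigma\sqrt{2t/n}.$$
*It suffices that (4) hold for Gaussian noise.*

*Proof.* Given $y^\delta$, let $S=\{f\in\mathcal S:\|Af-y^\delta\|\le\delta\}$. If $S$ is empty, set $\mathcal R(y^\delta)=0$. Otherwise let $g$ be the truncation of $y^\delta$ to $[-M,M]$. Then $\|g-Af\|\le\delta$ for every $f\in S$.

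Run the algorithm on examples drawn from $P_g$, and let $I$ be the random set of those $f\in S$ for which $\|\hat u-Tf\|\le\mathcal E(f)$. By Lemma 2, any two elements of $S$ both belong to $I$ with probability at least $1-\varepsilon/2$. For a finitely supported probability $w$ on $S$, inequality (3) with $u=\hat u$ gives
$$\frac12\sum_{f,f'\in I}w_fw_{f'}\|Tf-Tf'\|^2\le\sum_{f\in S}w_f\,\mathcal E(f)^2.$$
Taking expectations, we find $(1-\varepsilon/2)\mathrm{Var}_w\le\sum_fw_f\mathcal E(f)^2$ for the family $(Tf)_{f\in S}$. Since $(1-\varepsilon/2)^{-1}\le(1+\varepsilon)^2$, Lemma 1 provides a point within $(1+\varepsilon)\mathcal E(f)$ of $Tf$ for all $f\in S$. We take it as $\mathcal R(y^\delta)$. ∎

**Remark 2.** The mean square conversion of [10] corresponds to bounded $t$, where Le Cam's two-point argument suffices. Let $\mathcal E(f)^2$ be the mean square error of any algorithm under $P_{Af}$, and let $\delta=\sigma/\sqrt n$. Two solutions compatible with the same $y^\delta$ have laws at Kullback–Leibler divergence at most $2$. By the Bretagnolle–Huber inequality these laws share mass at least $e^{-2}/2$, so
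$$\|Tf-Tf'\|^2\le4e^2\big(\mathcal E(f)^2+\mathcal E(f')^2\big).$$
Lemma 1 gives a method with squared error $30\,\mathcal E(f)^2$. Hence $O(n^{-\alpha})$ always converts to $O(\delta^{2\alpha})$, and the slower case in [10, Theorem 4] is not needed. For the estimator of [10] one can use the underlying linear method itself, with $2$ in place of $30$, by [10, Lemma 2] and the triangle inequality.

### 4.2. From the noise level to the number of examples

From now on $t=t_n$ and $\delta=\delta_n$ are related by (1). Up to and including Theorem 2, we assume that
$$\delta_n\to0,\qquad r_n/\delta_n\to0.\tag{13}$$
In particular $t_n\to\infty$. The first lemma is needed only when $\nu$ is unknown.

**Lemma 3.** *Suppose that $t\ge\log n$ and that $m/n$ has a positive limit. Let $\pi$ be the empirical measure of $m$ inputs, and fix $0<\alpha<1$. For large $n$, with probability at least $1-e^{-2t}$,*
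$$\big|\|Ah\|_\pi-\|Ah\|\big|\le\alpha(\|Ah\|+\delta)\qquad\text{for all }h\in\mathcal K.\tag{14}$$

*Proof.* We use the following Bernstein inequality [25, Theorem 7.7.1], which extends to trace class operators by finite dimensional approximation (see also [20]). If $W_i$ are independent, centred and self-adjoint, with $\|W_i\|\le L$ and $\sum_i\mathbb EW_i^2\preceq V$, then
$$\mathbb P\Big(\Big\|\sum_iW_i\Big\|>s\Big)\le8\,\frac{\mathrm{tr}\,V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Ls/3}\Big)\quad\text{for }s\ge\|V\|^{1/2}+L/3.$$

Let $\lambda=K\delta^2$ and $\psi_i=(B+\lambda)^{-1/2}\phi_{X_i}$. Take $W_i=(\psi_i\otimes\psi_i-\mathbb E\,\psi_i\otimes\psi_i)/m$ and $s=\alpha^2/2$. We may choose
$$L=\frac{\kappa^2}{m\lambda},\qquad V=L\big(B(B+\lambda)^{-1}+u\otimes u\big),$$
where $u$ is any unit vector. Then $L\le\|V\|\le2L$, $\mathrm{tr}\,V\le L(1+\kappa^2/\lambda)$ and $L\to0$. For large $n$ the probability is at most $8(1+\kappa^2/\lambda)e^{-s^2/(5L)}$. The prefactor is eventually at most $n\le e^t$, and a sufficiently large constant $K$ makes $s^2/(5L)\ge3t$.

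On the complementary event we have, almost surely,
$$\big|\|Ah\|_\pi^2-\|Ah\|^2\big|\le\tfrac12\alpha^2\big(\|Ah\|^2+K\delta^2\|\Pi h\|^2\big)\qquad\text{for all }h.$$
By (2) with $\xi=K^{-1/2}$, for large $n$ we have $\sqrt K\delta\|\Pi h\|\le\delta+\|Ah\|$ on $\mathcal K$. Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, this proves (14). ∎

**Lemma 4.** *Fix $0<\varepsilon<1$ and $s,v>0$, and let $m/n$ have a positive limit. For every $f_0\in\mathcal H_1$ there is an estimator $\hat g$, based on $m$ examples and taking countably many values in $\mathrm{conv}\,\mathcal S$, such that*
$$\mathbb P\big(\|A\hat g-Af\|>s\delta\big)\le\exp\Big(-(1-\varepsilon)\frac{ms^2\delta^2}{2v^2}\Big)+e^{-2t}$$
*whenever Assumption 2 holds and $\mathbb E((Y-Af_0(X))^2\mid X)\le v^2$. This is true for all $n$ beyond a threshold independent of $f_0$, $f$ and the noise. If $t\ge\log n$, then $\hat g$ can be constructed without knowing $\nu$.*

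*Proof.* Let $\gamma=\alpha\delta$, where $0<\alpha\le1/4$ will depend only on $\varepsilon$ and $s$. If $\nu$ is known, take $\pi=\nu$. Otherwise let $\pi$ be the empirical measure and condition on the inputs. In both cases we may assume (14) with $\alpha^2$ in place of $\alpha$, at a cost of at most $e^{-2t}$ in probability.

Go through a fixed dense sequence in $\mathcal S$. Keep an element whenever its image under $A$ is more than $\gamma$ away, in $L^2(\pi)$, from the images of those already kept. By compactness this gives a finite set $\mathcal S_0$, and $A\mathcal S_0$ is a $\gamma$-net of $\mathcal F$ in $L^2(\pi)$.

We bound its dimension. By (14), its points are at least $\gamma/2$ apart in $L^2(\nu)$. Moreover, for $L\ge2$, points within $L\gamma$ in $L^2(\pi)$ are within $2L\gamma$ in $L^2(\nu)$. Definition 3 gives $\gamma_0\le2r_n$ and a $\gamma_0$-net $\mathcal N_0$ of $\mathcal F$ in $L^2(\nu)$, of dimension at most $n\gamma_0^2/\sigma^2$ at scale $\gamma_0$.

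For large $n$ we have $\gamma_0<\gamma/4$, so a nearest point map from $A\mathcal S_0$ to $\mathcal N_0$ is injective. An $L^2(\pi)$-ball of radius $L\gamma$ about a point of $A\mathcal S_0$ therefore contains at most
$$(3L\gamma/\gamma_0)^{n\gamma_0^2/\sigma^2}\le L^d,\qquad d=\frac{n\gamma_0^2}{\sigma^2}\log_2\frac{6\gamma}{\gamma_0},$$
points of $A\mathcal S_0$. Since $\gamma_0/\gamma\to0$, eventually $1\le d\le m\gamma^2/v^2$.

Apply Proposition 2, with parameter $\varepsilon/2$, to the responses $Y_i-Af_0(X_i)$ and the set $\mathcal N=A(\mathcal S_0-f_0)$. Let $\hat g$ be the corresponding convex combination of $\mathcal S_0$. By (14), the inequality $\|A\hat g-Af\|>s\delta$ implies $\|A\hat g-Af\|_\pi>s'\delta$, where $s'=s-\alpha^2(s+1)$. By Markov's inequality this has probability at most
$$\exp\Big(-\frac{m\delta^2}{2v^2}\big[(1-\varepsilon/2)s'^2-2C_{\varepsilon/2}\,\alpha^2\big]\Big).$$
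It remains to choose $\alpha$ so small that $s'>0$ and the bracket is at least $(1-\varepsilon)s^2$. ∎

We can now reverse Theorem 1.

**Theorem 2.** *Assume (13) and let $0<\varepsilon<1$. There are estimators $\hat g_n$, with countably many values in $\mathrm{conv}\,\mathcal S$, such that, uniformly over the distributions satisfying Assumption 2,*
$$\mathbb P\big(\|A\hat g_n-Af\|>(1+\varepsilon)\delta_n\big)=o(e^{-t_n}).\tag{15}$$
*Consequently, there is $n_0$ such that the following holds for $n\ge n_0$ and every method $\mathcal R$. If $\mathcal R$ has error $\mathcal E$ at level $(1+\varepsilon)\sigma\sqrt{2t_n/n}$, then the algorithm $\mathcal R(A\hat g_n)$ has error $\mathcal E$ with exponent $t_n$.*

*If $t_n\ge\log n$, then $\hat g_n$ can be constructed without knowing $\nu$.*

*Proof.* Apply Lemma 4 to the first $\lceil\varepsilon n/8\rceil$ examples, with $f_0=0$ and $v^2=\sigma^2+M^2$. For a sufficiently large constant $s$, we obtain an estimator $\tilde g$ with $\|A\tilde g-Af\|\le s\delta$ outside an event of probability $2e^{-2t}$.

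When this inequality holds, (2) shows that $\|\Pi(\tilde g-f)\|$ tends to zero uniformly. As $|A(\tilde g-f)|\le\kappa\|\Pi(\tilde g-f)\|$ almost everywhere, for large $n$ a new example satisfies
$$\mathbb E\big((Y-A\tilde g(X))^2\mid X,\tilde g\big)\le(1+\varepsilon/8)\sigma^2.$$

Condition on $\tilde g$ and apply Lemma 4 to the remaining examples. This time take $f_0=\tilde g$, $v^2=(1+\varepsilon/8)\sigma^2$, $s=1+\varepsilon$, and $\varepsilon/8$ in place of $\varepsilon$. The total probability of failure is at most $e^{-(c+o(1))t}+3e^{-2t}$, where
$$c=\frac{(1-\varepsilon/8)^2(1+\varepsilon)^2}{1+\varepsilon/8}\ge(1-3\varepsilon/8)(1+2\varepsilon)>1.$$
This proves (15).

Outside the event in (15), $A\hat g_n$ is a deterministic datum for $f$ at level $(1+\varepsilon)\delta_n$, so the guarantee of $\mathcal R$ applies. The composition is measurable because $\hat g_n$ takes countably many values. ∎

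The second condition in (13) is necessary if every method is to be converted. Indeed, for $T=A$ and convex $\mathcal S$, the projection onto $\mathcal F$ has error $\delta$ at level $\delta$. Converting this single method already forces the condition, even under Gaussian noise.

**Theorem 3.** *Let $\mathcal S$ be convex and let $\mathcal F$ contain more than one point. Let $\delta_n\to0$ and $t_n\to\infty$. Suppose that, for every $\varepsilon>0$, there are estimators $\hat y_n$ such that, for large $n$,*
$$\sup_{y\in\mathcal F}P_y\big(\|\hat y_n-y\|>(1+\varepsilon)\delta_n\big)\le e^{-t_n}.$$
*Then $r_n/\delta_n\to0$.*

*Proof.* Fix $0<\varepsilon<1$. Let $y_*$ be the midpoint of a nontrivial segment in $\mathcal F$, with unit direction $u$. For $y\in\mathcal F$ write $y'=(y+y_*)/2$. For large $n$, uniformly in $y$, both points $y'\pm(1-\varepsilon)\delta u$ belong to $\mathcal F$.

By Lemma 2, with $P_{y'}$-probability at least $1/2$ the estimator is within $(1+\varepsilon)\delta$ of both points. The parallelogram identity then gives $\|\hat y_n-y'\|\le2\sqrt\varepsilon\,\delta$.

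Put $\gamma=8\sqrt\varepsilon\,\delta$. Suppose that $y_1,\dots,y_N\in\mathcal F$ are more than $\gamma$ apart and lie within $2\gamma$ of some $z\in\mathcal F$. Under $P_{y_i'}$, the point among the $y_j'$ nearest to $\hat y_n$ identifies $i$ with probability at least $1/2$. The divergence of $P_{y_i'}$ from $P_{z'}$ is at most $n\gamma^2/(2\sigma^2)$. For large $n$, Fano's inequality gives
$$\log N\le n\gamma^2/\sigma^2+2\log2\le H:=2n\gamma^2/\sigma^2.$$

By convexity we may contract towards $z$, so the same bound holds at every scale $\gamma'\ge\gamma$. Thus the part of $\mathcal F$ within $2\gamma'$ of any of its points is covered by at most $e^H$ balls of radius $\gamma'$ centred in $\mathcal F$.

Take a maximal subset of $\mathcal F$ with mutual distances greater than $4\gamma$. It is a $4\gamma$-net, and a ball of radius $2\gamma$ contains at most one of its points. Iterating the covering bound, for $L\ge2$ at most $e^{H\lceil\log_2(2L)\rceil}\le L^{5H}$ of its points lie within $4L\gamma$ of any one of them. For large $n$ it follows that
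$$d(4\gamma)\le8H=n(4\gamma)^2/\sigma^2.$$
Hence $r_n\le32\sqrt\varepsilon\,\delta_n$, and $\varepsilon$ is arbitrary. ∎

### 4.3. Conversion of optimal errors

**Corollary 1.** *Assume (13) and let $0<\varepsilon<1$. For large $n$,*
$$(1+\varepsilon)^{-1}D\big((1-\varepsilon)\delta_n\big)\le Q_n(t_n)\le D\big((1+\varepsilon)\delta_n\big).\tag{16}$$
*If $t_n\ge\log n$, the upper bound is attained by an algorithm that does not know $\nu$. If $\mathcal S$ is convex, then*
$$Q_n(t_n)=(1+o(1))\,D\big(\sigma\sqrt{2t_n/n}\big).\tag{17}$$

*Proof.* The inequalities (16) are Theorems 1 and 2 for constant errors.

If $\nu$ is unknown, take $\hat g_n$ from Theorem 2 with parameter $\varepsilon/4$, and let $\pi$ be the empirical measure of all the inputs. Put
$$S=\{h\in\mathcal S:\|Ah-A\hat g_n\|_\pi<(1+\varepsilon/2)\delta\}.$$
Output the centre of the smallest ball containing $TS$, or $0$ if $S$ is empty. Apply (15) and Lemma 3 with a small $\alpha$. Outside an event of probability $o(e^{-t})$, the set $S$ contains $f$, and all its elements are compatible with the datum $A\hat g_n$ at level $(1+\varepsilon)\delta$. The radius of the ball is then at most $D((1+\varepsilon)\delta)$.

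Finally, let $\mathcal S$ be convex, $f_0\in\mathcal S$ and $a\ge1$. If $g$ is a datum for $f$ at level $a\delta$, then $Af_0+(g-Af_0)/a$ is a datum for $f_0+(f-f_0)/a\in\mathcal S$ at level $\delta$. Hence $D(a\delta)\le aD(\delta)$, and (17) follows from (16). ∎

**Example 1.** Let $T=I$ and $\mathcal S=\{B^rw:\|w\|\le R\}$, with $r,R>0$. Suppose that the positive eigenvalues of $B$ satisfy $\mu_j\sim cj^{-b}$, with $b>1$.

The set $\mathcal F$ is an ellipsoid with semi-axes $R\mu_j^{r+1/2}$. It lies within $\gamma/4$ of a subspace of dimension $J=O(\gamma^{-2/(2rb+b)})$. Projecting a maximal $\gamma$-separated set onto this subspace and comparing volumes gives $d(\gamma)\le4J$. Therefore $nr_n^2=O(n^{1/(2rb+b+1)})$.

The deterministic error is classical (see [19]), and we recall the argument. By the interpolation and Hölder inequalities, every probability on the solutions compatible with one datum has variance at most $R^{2/(2r+1)}\delta^{4r/(2r+1)}$. Lemma 1 gives
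$$D(\delta)\le R^{1/(2r+1)}\delta^{2r/(2r+1)}.$$
Equality holds at $\delta=R\mu_j^{r+1/2}$, as one sees from the datum $0$ and the two opposite multiples of the $j$-th eigenvector with norm $R\mu_j^r$. Since $\mu_{j+1}/\mu_j\to1$ and $D$ is monotone, the bound is asymptotically exact. Corollary 1 now yields
$$Q_n(t_n)\sim R^{\frac1{2r+1}}\Big(\frac{2\sigma^2t_n}{n}\Big)^{\frac r{2r+1}}\qquad\text{when}\quad n^{\frac1{2rb+b+1}}\ll t_n\ll n.$$

At the lower end of this range, the right side has order $n^{-r/(2r+1+1/b)}$, which is the optimal learning rate of [5]. The loss found in [10] comes from pairing this rate with the noise level $n^{-1/2}$. The matching level is larger by the factor $n^{1/(2(2rb+b+1))}$.

**Remark 3.** Boundedness of $\mathcal S$ cannot replace compactness in Theorem 2. Let $\mathcal S$ be the unit ball of $\ell^2$, with $Af(j)=f_j$, $\nu(j)=2^{-j}$ and $\sigma=1/4$. The volume argument above gives $r_n^2=O(\log n/n)$. Choose $j$ with $2^j\asymp\sqrt n$ and put $\delta^2=\nu(j)/4$. Then (13) holds and $t=2n\nu(j)$.

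The two opposite unit vectors supported at $j$ cannot be distinguished unless $j$ is sampled. For one of them, any estimator therefore has prediction error at least $2\delta$ with probability at least $(1-\nu(j))^n/2$. This exceeds $e^{-t}$ for large $n$.

## 5. Conclusion

In the range $r_n\ll\delta\ll1$, a sample of size $n$ used with failure probability $e^{-t}$ is asymptotically worth one deterministic datum at level $\sigma\sqrt{2t/n}$. Error bounds pass in both directions with their constants, and the unknown law of the noise costs nothing to first order. The same is true of the unknown input distribution when $t\ge\log n$.

On convex sets the condition $r_n\ll\delta$ is necessary, so at smaller exponents $t$ an exact description must involve more than the deterministic error at level (1). Our construction uses $\sigma$ and $\mathcal S$, and the sample size beyond which it applies may depend on $\nu$. Although (6) is computed by a convex program, we do not claim that the full algorithm is computationally efficient.
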